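# Aligning One Long Video–Text Pair without a Cross-Modal Map: Efficient Recovery under Diffusive Drift and a Sharp Gaussian Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning from long captioned videos is circular. Locating a phrase in the video requires a cross-modal map, and learning that map requires located phrases. We show that a single video–caption pair can break this circle. In our model the frames are independent, and $n$ caption spans describe a constant fraction of them in temporal order. The embeddings come from unknown Lipschitz generators driven by Gaussian latents. Recovery is governed by one signal-to-noise ratio $\lambda$, defined by $1/\lambda=1/s+d_1d_2/(ns^2)$, where $s$ is the squared Frobenius norm of the cross-covariance and $d_1,d_2$ are the embedding dimensions. If the alignment drifts at most diffusively and $\lambda\to\infty$, a polynomial-time algorithm misplaces at most a fraction $e^{-c\lambda}$ of the spans. For nearly isotropic Gaussian pairs it attains every $c<1/4$ and reaches the minimax threshold for exact recovery, which we prove is $\lambda=4\log n$. For rougher drift we give a trade-off between running time and signal, and a low-degree testing lower bound that matches it (up to logarithms for unrestricted drift).

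**Keywords:** Video-Text Alignment · Weak Supervision · Graph Matching · Sharp Thresholds

## 1 Introduction

Long videos are usually annotated only at the clip level. Zhu et al. [1] name two obstacles to learning from such data. Under *temporal misalignment*, we do not know which frames a phrase describes, and many frames are not described at all. Under *semantic asymmetry*, even a correctly paired phrase and frame share few concepts. Their framework, MoVA, aims to recover frame–text correspondences despite both.

The two obstacles reinforce each other. A weak cross-modal relation must be estimated from many matched pairs, and matched pairs cannot be recognized until the relation is known. The identification theorem of [1] concerns an optimum of a population objective. It leaves open how much video is needed and whether the correspondences can be computed.

Results on unordered data suggest that they cannot. Matching two point clouds through an unknown map is a form of graph matching, which is believed to be computationally hard far above its statistical threshold.

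We prove that temporal order removes this obstruction when the alignment drifts like a random walk. The idea is a comparison of scales. Suppose that the self-similarity matrices of the two modalities have entrywise correlation $r$ after alignment. Pooling over windows of $w$ frames leaves about $(n/w)^2$ entries, with total evidence of order $r^2n^2/w^2$. A diffusive alignment can be specified to accuracy $w$ with $O(n/w^2)$ bits. The evidence per bit is therefore of order $nr^2$ *at every scale*. We can search the coarsest scale exhaustively and then refine by dynamic programming.

Our contributions, all for the independent-frame model of Section 3, are these.

- **Efficient recovery from one pair.** Under diffusive drift, a polynomial-time algorithm recovers almost all correspondences when $\lambda\to\infty$, and all of them when $\lambda\ge C\log n$. It allows nonlinear generators and sparse masks, and it uses only similarities within each modality.
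- **A sharp threshold.** For nearly isotropic Gaussian pairs, the algorithm attains the minimax error exponent $\lambda/4$ and the minimax exact-recovery threshold $4\log n$.
- **A boundary at diffusive drift.** For drift of order $L^H$ over $L$ spans, the same quantity controls our running time and the degree that polynomial tests need. This is evidence that a computational gap opens as soon as $H>1/2$.

## 2 Related Work

### 2.1 Video-Text Alignment

Dynamic time warping [2] and its coarse-to-fine version [3] require a given cross-modal score. Canonical time warping [4] alternates between a linear map and an alignment. Gromov dynamic time warping [5] aligns self-similarity matrices, and our objective is of this type. Self-similarity has also been used empirically for unpaired vision–language matching [6]. We know of no statistical recovery threshold for these methods.

### 2.2 Latent Variable Identification and Matching

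Multi-view theory identifies shared latent blocks from the law of correctly paired observations [7,8]. SmartCLIP [9] and MoVA [1] add hidden masks. Our question is how to obtain the correct pairs.

The closest mathematical work concerns unordered matching. For Gaussian Wigner matrices with correlation $r$, the exact-recovery threshold is $nr^2=4\log n$ [10,11], while the polynomial-time algorithm of [12] requires non-vanishing $r$. Gaussian point clouds with unknown geometry are studied in [13,14]. For geometric graphs, Huang et al. [15] give low-degree evidence of hardness already at inverse-polylogarithmic correlation. Our algorithm reaches the statistical threshold, where the correlation can be polynomially small. It relies on order and does not solve the unordered problems.

We borrow projected power iteration [16] and the strategy of refining a crude estimate to an optimal exponential rate [17]. Our hard instances adapt unpredictable paths [18,19], which Arias-Castro et al. [20] used for detection lower bounds.

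## 3 Problem Formulation

**Notations.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one.

**Data-generating process.** Let $(y,x)=F(\zeta)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ be the embeddings of a text span and of the frame it describes. The standard Gaussian vector $\zeta$, of any dimension, drives the concepts, masks and nuisance variables. Draw $T$ independent copies $(\tilde y_a,x_a)$. For an unknown strictly increasing *alignment* $\pi:[n]\to[T]$, fixed independently of these copies, we observe

$$
\text{the video }x_1,\dots,x_T\qquad\text{and the caption }y_i=\tilde y_{\pi(i)},\quad i\in[n].
$$

The map $F$ is unknown. Unlike [1], we treat the caption as an ordered sequence and the frames as independent, as in an idealized sequence of shots. Put

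$$
W=\mathbb E\,yx^\top,\qquad s=\|W\|_F^2,\qquad D=d_1d_2,\qquad r=\frac{s}{\sqrt D},\qquad \frac1\lambda=\frac1s+\frac1{nr^2}. \tag{1}
$$

For whitened embeddings, $r$ is the linear centered kernel alignment of the two modalities [21]. The term $1/s$ would be present even if $W$ were known. The term $1/(nr^2)$ is the cost of not knowing it.

**Goal.** We seek an estimate $\hat\pi$ for which $\operatorname{err}(\hat\pi)=n^{-1}\#\{i:\hat\pi(i)\ne\pi(i)\}$ is small.

**Examples.** Let $a,b\in\mathbb R^d$ be independent standard Gaussian vectors, and let $\psi$ be coordinatewise soft thresholding at level $t$. Set

$$z^{\mathrm V}=(a+\psi(b))/\sqrt2,\qquad z^{\mathrm T}=(a-\psi(b))/\sqrt2 .$$

With the mask $m_j=\mathbf 1\{|b_j|\le t\}$, these latents satisfy $m\odot z^{\mathrm T}=m\odot z^{\mathrm V}$, which is the masked equality of [1]. Applying any Lipschitz generators, with Gaussian nuisance inputs, gives a Lipschitz $F$. For orthogonal generators and mask density $p\to0$, we have $s\sim p^2d$ and $r\sim p^2$.

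As a second example, call the pair *weak Gaussian* if $(y,x)$ is jointly Gaussian with covariance $\Sigma$ satisfying $\|\Sigma-\mathrm{Id}\|\to0$.

## 4 Identification Theory

Set $\pi(0)=0$ and define the drift $\phi(i)=\pi(i)-iT/n$. At scale $L$ there are $k_L=\lfloor n/L\rfloor$ cells, and cell $k$ contains the spans $(k-1)L<i\le kL$. Let $\operatorname{osc}_k$ be the maximum minus the minimum of $\phi$ on $\{(k-1)L,\dots,kL\}$.

**Definition 4.1 (Regular alignment).** The alignment is *$(H,V)$-regular* if $k_L^{-1}\sum_k\operatorname{osc}_k\le VL^H$ for every power of two $L\le n/\log n$. We call the case $H=1/2$ *diffusive*.

If $T\le Bn$, every alignment is $(1,3B)$-regular.

If the gaps $\pi(i)-\pi(i-1)$ are i.i.d. from a fixed law with finite variance and $T=\pi(n)$, then $\pi$ is $(1/2,V)$-regular w.h.p. for some constant $V$. Indeed, the cell oscillations of the centered walk are independent, with second moments $O(L)$ by Doob's inequality. Chebyshev's inequality gives failure probability $O(L/n)$ at scale $L$, and these probabilities sum to $O(1/\log n)$. Replacing the mean gap by $T/n$ adds $O_P(L/\sqrt n)=o_P(\sqrt L)$.

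**Learning objective.** Let $A^{\mathrm T}$ and $A^{\mathrm V}$ be the Gram matrices of the spans and of the frames, with their diagonals set to zero. For $n\times T$ matrices define

$$
\Phi(P,P')=\langle P,\;A^{\mathrm T}P'A^{\mathrm V}\rangle. \tag{2}
$$

We identify $\pi$ with the matrix $\Pi_{ij}=\mathbf 1\{j=\pi(i)\}$. The algorithm in Section 5 looks for an alignment $P$ with large $\Phi(P,P)$.

**Condition 4.2 (Identification conditions).** The following hold for fixed constants $C_0,B,V\ge1$ and $H\in[1/2,1]$.

1. *Lipschitz generation.* The map $F$ is $C_0$-Lipschitz and $\mathbb EF(\zeta)=0$.
2. *Comparable lengths.* We have $n\le T\le Bn$.
3. *Temporal regularity.* The alignment is $(H,V)$-regular.

The dimensions and $F$ may vary arbitrarily with $n$. For a computational budget $K\le n$, put

$$
\Gamma=nr^2\,(K/n)^{2H-1}.
$$

**Theorem 4.3 (Recovery).** *Assume Condition 4.2. Let $\log n\le K\le n$, and suppose that $\lambda\to\infty$ and $\Gamma\to\infty$. The algorithm of Section 5, given $H,V,K$, uses $e^{O(K)}\operatorname{poly}(n,d_1,d_2)$ arithmetic operations and w.h.p. satisfies*

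$$\operatorname{err}(\hat\pi)\le e^{-c\lambda}.$$

*Here $c>0$ depends only on the constants in Condition 4.2. For weak Gaussian pairs, every fixed $c<1/4$ is valid.*

For diffusive alignments, $\Gamma=nr^2\ge\lambda$. Taking $K=\log n$ therefore gives a polynomial-time algorithm whenever $\lambda\to\infty$. Recovery is exact once $e^{-c\lambda}<1/n$. For weak Gaussian pairs, $\lambda\ge(4+\varepsilon)\log n$ suffices.

**Theorem 4.4 (Statistical limit).** *Let $T=2n$, and choose each $\pi(i)$ independently and uniformly from $\{2i-1,2i\}$. Let $y=Wx+z$, where $x,z$ are independent standard Gaussian vectors and $W$ is drawn once with i.i.d. $N(0,s/D)$ entries. Define $r$ and $\lambda$ from the parameter $s$ by (1). Every estimator satisfies the following.*

*(a) $\mathbb E\operatorname{err}(\hat\pi)\ge\frac14e^{-\lambda-2r^2}$.*

*(b) Suppose that $s=o(\min(d_1,d_2))$, $\lambda\to\infty$ and $\lambda\le(4-\varepsilon)\log n$ for a fixed $\varepsilon>0$. Then, for every fixed $c>1/4$, w.h.p. $\operatorname{err}(\hat\pi)>e^{-c\lambda}$. In particular, exact recovery fails w.h.p.*

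These alignments are $(1/2,1)$-regular. When $1\ll s\ll\min(d_1,d_2)$, w.h.p. $\|W\|=o(1)$ and $\|W\|_F^2\sim s$. The instances thus belong to the weak Gaussian class of Theorem 4.3, and the constants $1/4$ and $4$ are minimax optimal over that class.

**Theorem 4.5 (Low-degree limit).** *Fix $H\in[1/2,1]$. Let $T=2n$, $d_1=d_2=d$ and $y=\rho Qx+\sqrt{1-\rho^2}\,z$, where $x,z$ are independent standard Gaussian vectors and $Q$ is drawn once from Haar measure on $O(d)$. Thus $r=\rho^2$ and $s=rd$. There is a distribution on $(H,2)$-regular alignments with the following property. Suppose that $1\le K\le n$ and $\Gamma\to0$; when $H=1$, suppose that $\Gamma\log^4n\to0$. Then, uniformly over polynomials $p$ of degree at most $K$ in the observations,*

$$|\mathbb E_1p-\mathbb E_0p|\le o(1)\sqrt{\operatorname{Var}_0p}.$$

*Here $\mathbb E_1$ refers to this model, and $\mathbb E_0$ to a video and caption of independent standard Gaussian vectors.*

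**Clip-level supervision suffices.** Exact recovery produces $n$ independent, correctly matched pairs. Any guarantee for learning projections, masks or concepts from $n$ such pairs then holds for one unaligned video, with an additional $o(1)$ failure probability.

**Alignment precedes the map.** In the model of Theorem 4.4, the posterior mean of $W$ has expected squared norm at most $\lambda$, even when $\pi$ is revealed (see (11)). Suppose that $(4+\varepsilon)\log n\le\lambda\ll s\ll\min(d_1,d_2)$. Then every span is located correctly, although every estimator of $W$ has vanishing correlation with it.

**The role of diffusive drift.** In the model of Theorem 4.5, take $H>1/2$, $d\ge n$ and $r=n^{-a}$ with $1-H<a<1/2$. Put $b=(2H+2a-2)/(2H-1)\in(0,1)$. Exact recovery is possible in time $\exp(n^{b+o(1)})$, while polynomial tests of degree $n^{b-\varepsilon}$ fail.

When $\lambda\to\infty$, any algorithm that returns an alignment with vanishing error yields a consistent test (Section A.5). Under the low-degree heuristic [22], the exponent $b$ is therefore optimal. This is evidence of hardness, not a lower bound for all algorithms.

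## 5 Coarse-to-Fine Self-Similarity Warping

**Soft alignments.** At scale $L$, put $w=2VL^H$. A candidate consists of a set of active cells and integers $t_0=0,t_1,\dots,t_{k_L}$ with $\sum_k|t_k-t_{k-1}|\le2k_L$. For a span $i$ in an active cell $k$, set

$$P_{ij}=w^{-1}\,\mathbf 1\{|j-iT/n-wt_k|\le2w\}.$$

All other rows are zero. We require that every frame used by an active cell precede every frame used by a later active cell. Let $\mathcal C_L$ be the set of these matrices, and let $\mathcal A$ be the set of all alignment matrices.

**Algorithm.** Let $L_0$ be the largest power of two not exceeding $n/K$.

1. Choose $P\in\mathcal C_{L_0}$ maximizing $\Phi(P,P)$.
2. For $L=L_0/2,L_0/4,\dots,1$, replace $P$ by a maximizer of $\Phi(\cdot,P)$ over $\mathcal C_L$.
3. Repeat $\lceil\log_2n\rceil+1$ times: replace $P$ by a maximizer of $\Phi(\cdot,P)$ over $\mathcal A$. Output the result.

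**Running time.** Counting active sets, signs and increment sizes gives $|\mathcal C_L|\le4^{k_L}\binom{3k_L}{k_L}\le32^{n/L}$. Step 1 therefore examines $e^{O(K)}$ candidates. The objective in Step 2 is additive over cells. It is maximized by dynamic programming, with a state consisting of the cell index, its shift, the variation spent and the last frame used. Step 3 is ordinary sequence alignment.

## 6 Conclusion

With independent frames and diffusive drift, one long video–caption pair determines its correspondences in polynomial time once $\lambda$ is large. For weak Gaussian pairs this holds down to the statistical threshold. We have not treated dependent frames, captions that reorder events, or sharp constants for non-Gaussian pairs.

# Supplementary Material

## A Proof

Lemma A.1 controls the objective at a fixed pair of matrices. Lemma A.2 makes this control uniform over all scales, which lets the algorithm reuse its data. Section A.3 derives the exponential rate, and Sections A.4 and A.5 prove the lower bounds. Constants $C,c$ depend only on the constants in Condition 4.2.

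### A.1 Concentration of the objective

We use the following case of Adamczak's Hanson–Wright inequality [23]. If $\xi$ is centered and is a $C_0$-Lipschitz image of a standard Gaussian vector, then every quadratic form $Z=\xi^\top\mathsf M\xi$ satisfies

$$
\mathbb P(|Z-\mathbb EZ|\ge t)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|\mathsf M\|_F^2},\frac t{\|\mathsf M\|}\Big\}\Big). \tag{3}
$$

Hence $\|Z-\mathbb EZ\|_q\le C(\sqrt q\,\|\mathsf M\|_F+q\|\mathsf M\|)$ for $q\ge2$. This applies to the concatenation of any collection of our independent pairs. In union bounds we use Markov's inequality in the form $\mathbb P(|Z|>e\|Z\|_q)\le e^{-q}$. The Gaussian Poincaré inequality gives $\|W\|\le C$, and clearly $s\le\|W\|^2\min(d_1,d_2)$.

Write $\Xi_{ab}=\tilde y_ax_b^\top-\mathbf 1\{a=b\}W$ and $\Xi(R)=\sum_{a,b}R_{ab}\Xi_{ab}$. Let $M\ge1$, $\|R\|\le C$ and $\|R\|_F^2\le CM$. For deterministic $U$, applying (3) to $R\otimes U$ gives

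$$
\|\langle U,\Xi(R)\rangle\|_q\le C\sqrt{q(M+q)}\,\|U\|_F. \tag{4}
$$

Now take $U$ to be an independent standard Gaussian matrix. The left side is at least $c\sqrt q\,\big\|\|\Xi(R)\|_F\big\|_q$, and $\big\|\|U\|_F\big\|_q\le C\sqrt{D+q}$. Therefore

$$
\big\|\,\|\Xi(R)\|_F\big\|_q\le C\sqrt{(M+q)(D+q)}. \tag{5}
$$

Put $\theta(P)=\langle P,\Pi\rangle$. Call $P$ *$M$-bounded* if $\|P\|\le5$, $\|P\|_F^2\le5M$ and $|\theta(P)|\le5M$.

**Lemma A.1 (Pointwise deviation).** *For deterministic $M$-bounded $P,P'$ and $q\ge2$,*

$$
\|\Phi(P,P')-s\,\theta(P)\theta(P')\|_q\le C\Big[sM+M\sqrt{sq(M+q)}+(M+q)\sqrt{q(D+q)}\Big].
$$

*Proof.* The matrices $R=\Pi^\top P$ and $R'=\Pi^\top P'$ have the same norms as $P$ and $P'$, and their traces are $\theta(P)$ and $\theta(P')$. Moreover,

$$
\Phi(P,P')=\sum_{a\ne a',\ b\ne b'}R_{ab}R'_{a'b'}\,\langle\tilde y_ax_b^\top,\ \tilde y_{a'}x_{b'}^\top\rangle .
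$$

Let $I$ be a uniformly random subset of $[T]$.

**Step A: Terms with $\{a,b\}\cap\{a',b'\}=\emptyset$.** Expand each factor into its mean and its centered part.

The product of the means is $s\sum_{a\ne a'}R_{aa}R'_{a'a'}=s\,\theta(P)\theta(P')+O(sM)$.

One mixed term is $\langle W,\Xi(R'')\rangle$, where

$$R''=(\operatorname{tr}R)R'-R_{\rm d}R'-R'R_{\rm d}+R_{\rm d}R'_{\rm d}$$

and the subscript ${\rm d}$ denotes the diagonal part. Applying (4) to $R''/M$ bounds its $L^q$ norm by $CM\sqrt{sq(M+q)}$. The other mixed term is symmetric.

The product of the centered parts equals $\mathbb E_I\langle\Xi(R_I),\Xi(R'_{I^c})\rangle$. Here $R_I$ is the restriction of $4R-2R_{\rm d}$ to $I\times I$, and $R'_{I^c}$ is defined likewise. For fixed $I$ the two factors are independent. Apply (4) conditionally on the second factor, then (5), then Minkowski's inequality in $I$. The resulting bound is $C(M+q)\sqrt{q(D+q)}$.

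**Step B: Terms with $b'=a$ or $a'=b$.** The two families are symmetric, and we assign half of their intersection to each. The first family equals

$$
\mathbb E_I\sum_{a\in I}\langle W+\Xi_{aa},\,G_a\rangle,\qquad G_a=\sum_{a',b\notin I}S^a_{a'b}\,\tilde y_{a'}x_b^\top,
$$

where $S^a_{a'b}$ is $R'_{a'a}R_{ab}$ multiplied by $8$ if $a'\ne b$ and by $2$ otherwise.

Let $\alpha_a$ be the product of the Euclidean norms of column $a$ of $R'$ and row $a$ of $R$. Then $\alpha_a\le25$ and $\sum_a\alpha_a\le5M$. Both $\|S^a\|_F$ and $|\operatorname{tr}S^a|$ are at most $8\alpha_a$. By (4), (5) and $s\le CD$,

$$
\|\langle W,G_a\rangle\|_q\le C\alpha_a(s+q\sqrt s),\qquad \big\|\,\|G_a\|_F\big\|_q\le C\alpha_a\sqrt{q(D+q)}.
$$

The terms containing $W$ thus contribute at most $CM(s+q\sqrt s)$.

Conditionally on the pairs outside $I$, (3) bounds the $L^q$ norm of $\sum_{a\in I}\langle\Xi_{aa},G_a\rangle$ by

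$$C\sqrt q\,\Big(\sum_a\|G_a\|_F^2\Big)^{1/2}+Cq\max_a\|G_a\|_F .$$

Bound the maximum by the $\ell^q$ norm and integrate. The result is at most $C(\sqrt{qM}+qM^{1/q})\sqrt{q(D+q)}$. Since $qM^{1/q}\le q+M$, the lemma follows. ∎

### A.2 Descending through the scales

**Lemma A.2 (Almost exact recovery).** *Under the hypotheses of Theorem 4.3, there is a sequence $\eta\to0$ such that w.h.p. every alignment produced in Step 3 has at most $\eta n$ errors.*

*Proof.* Put $M_L=n/L^H$.

**Step A: Each scale has a good candidate.** A matrix in $\mathcal C_L$ is nonnegative. Its row sums are at most $(4w+1)/w\le5$. So are its column sums, because a frame serves at most one cell and $T/n\ge1$. Hence its operator norm is at most $5$. Its entries are at most $1/w$, so it is $M_L$-bounded.

Choose $t_k$ to be an integer nearest to $\phi(kL)/w$. Then

$$\sum_k|t_k-t_{k-1}|\le\sum_k(1+\operatorname{osc}_k/w)\le\tfrac32k_L .$$

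At least half of the cells have $\operatorname{osc}_k\le w$. In such a cell, the window of span $i$ contains $\pi(i)$ and lies within distance $3.5w$ of it.

Let $g=\lceil14V\rceil+1$, and activate those of these cells that lie in their most populated residue class modulo $g$. Spans in different active cells are more than $(g-1)L\ge7w$ apart, and so are their true frames. The ordering requirement therefore holds. At least $n/(4g)$ spans are active, so

$$
\max_{P\in\mathcal C_L}\theta(P)\ge2c_0M_L,\qquad c_0=1/(16gV). \tag{6}
$$

**Step B: Uniform deviation.** For each scale $L\le L_0$, consider the pairs in $\mathcal C_L\times\mathcal C_L$ and, if $L<L_0$, those in $\mathcal C_L\times\mathcal C_{2L}$. At $L=1$, also include $\mathcal A\times(\mathcal A\cup\mathcal C_1)$. Since $|\mathcal A|\le2^T$, there are at most $e^{Cn/L}$ pairs.

Apply Lemma A.1 with $M=M_L$ and $q=C'n/L$, where $C'$ is large enough that the union bound fails with probability at most $e^{-n/L}$. These probabilities sum to at most $2e^{-K}=o(1)$. We have $q\le C'M_L$, $M_L\ge K$, $s\ge\lambda$ and

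$$\frac{qD}{s^2M_L^2}=\frac{C'L^{2H-1}}{nr^2}\le\frac{C'}\Gamma .$$

Thus w.h.p. all these pairs satisfy

$$
|\Phi(P,P')-s\,\theta(P)\theta(P')|\le\delta sM_L^2,\qquad \delta=C\big(K^{-1}+\lambda^{-1/2}+\Gamma^{-1/2}\big)\to0. \tag{7}
$$

**Step C: Induction.** By (6) and (7), the output of Step 1 has $\theta(P)^2\ge(4c_0^2-2\delta)M_{L_0}^2$. Since $\theta(P)\ge0$, it has $\theta(P)\ge c_0M_{L_0}$ for large $n$.

Suppose that the input to an update at scale $L$ has $\theta\ge c_0M_L/2$. By (7), the output is within $4\delta M_L/c_0$ of the maximum of $\theta$ over the class being searched. In Step 2 the output therefore has $\theta\ge c_0M_L\ge c_0M_{L/2}/2$, which continues the induction. In Step 3 the maximum is $n$, so every output has $\theta\ge(1-4\delta/c_0)n$. Take $\eta=4\delta/c_0$. ∎

### A.3 Proof of Theorem 4.3

**Lemma A.3 (Counting alignments).** *At most $2^m\binom Tm$ alignments differ from $\pi$ in exactly $m$ places.*

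*Proof.* Encode $\pi'$ by the $m$ frames $\pi'(i)$ with $\pi'(i)\ne\pi(i)$, each marked with the direction in which its span moved. To decode, go through the frames marked "right" in decreasing order. Let $f=\pi'(i)$ be the current frame. Any $i'>i$ with $\pi(i')<f$ has $\pi'(i')>f>\pi(i')$, so it has already been decoded. Hence $i$ is the last undecoded span with $\pi(i)<f$. The frames marked "left" are decoded symmetrically. ∎

Let $\pi'$ have $m\in[1,\eta n]$ errors, and put $\Delta=\Pi'-\Pi$. Let $I$ consist of the frames $\pi(i)$ and $\pi'(i)$ of the misplaced spans, so that $|I|\le2m$. Let $\Pi_I$ be $\Pi$ with its columns outside $I$ set to zero. For any alignment matrix $\Pi''$,

$$
\Phi(\Delta,\Pi'')=Z_{\pi'}+\Phi(\Delta,\ \Pi_I+\Pi''-\Pi), \tag{8}
$$

where

$$
Z_{\pi'}=\sum_{i,j}\Delta_{ij}\,y_i^\top U_Ix_j,\qquad U_I=\sum_{i:\,\pi(i)\notin I}y_ix_{\pi(i)}^\top .
$$

The matrix $U_I$ is independent of the pairs indexed by $I$, and these pairs contain all the other variables in $Z_{\pi'}$.

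**Step A: Earlier errors have little effect.** Consider those $\Pi''$ with at most $2m$ errors, and put $\ell=\log(eT/m)$. By Lemma A.3 there are at most $e^{4m\ell}$ pairs $(\Pi',\Pi'')$. Both arguments of the last term in (8) are $4m$-bounded.

Apply Lemma A.1 with $q=6m\ell$. The total failure probability is at most $\sum_me^{-2m\ell}=o(1)$. Since $m\ell^3\le Cn$, w.h.p. the last term in (8) is bounded in absolute value, uniformly, by

$$
C\big(sm^2+mq\sqrt s+q^{3/2}\sqrt D+q^2\big)\le Cm\big(sm+n\sqrt s+\sqrt{nD}+n\big)=o(snm). \tag{9}
$$

**Step B: The correctly placed spans give a good score.** Put $N=n+D/s$, so that $\lambda=ns/N$ and $d_1,d_2\le\|W\|^2N$. We claim that w.h.p., for all $I$ with $|I|\le2\eta n$,

$$
\langle U_I,W\rangle=(1+o(1))ns,\qquad\|U_I\|_F^2\le\beta\,nsN,\qquad\|U_I\|\le C(\|W\|+o(1))N. \tag{10}
$$

Here $\beta\le C$ in general, and $\beta=1+o(1)$ for weak Gaussian pairs.

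Write $E_J=\sum_{a\in J}\Xi_{aa}$ and $J_0=\pi([n])$. Then

$$U_I=(n-o(n))W+E_{J_0}-E_{J_0\cap I}.$$

There are $e^{o(n)}$ sets $I$, so some $q=o(n)$ with $q\ge2\eta n$ and $q\to\infty$ suffices for a union bound. By (4), the inner products of both error terms with $W$ are $o(n\sqrt s)$. By (5),

$$\|E_{J_0}\|_F^2\le Cn(D+q)\le CnsN,\qquad\|E_{J_0\cap I}\|_F^2\le Cq(D+q)=o(nsN).$$

For the operator norms, apply (4) to the rank-one matrices formed from $1/4$-nets of the two unit spheres, with moment order $q'=q+3(d_1+d_2)$. Both error terms then have norm at most $C\sqrt{q'(n+q')}\le C(\|W\|+o(1))N$. This proves (10) with $\beta\le C$.

For weak Gaussian pairs, Wick's formula gives $\mathbb E\|E_{J_0}\|_F^2=(1+o(1))nD$. By (4) and (5), the covariance operator of $\Xi_{aa}$ has norm at most $C$, and $\mathbb E\|\Xi_{aa}\|_F^4\le CD^2$. Hence

$$\operatorname{Var}\|E_{J_0}\|_F^2\le C(nD^2+n^2D)=o(n^2D^2).$$

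It follows that w.h.p. $\|U_I\|_F^2=(1+o(1))(n^2s+nD)=(1+o(1))nsN$, as claimed.

**Step C: Wrong alignments score poorly.** Condition on $U_I$, and suppose that it satisfies (10). Then $Z_{\pi'}$ is a quadratic form with mean $-(1+o(1))snm$. We have $\|\Delta\|_F^2=2m$ and $\|\Delta\|\le2$. For fixed $\varepsilon\in(0,1/2)$, (3) gives a constant $c'>0$ such that

$$\mathbb P(Z_{\pi'}\ge-\varepsilon snm\mid U_I)\le2e^{-c'm\lambda}.$$

For weak Gaussian pairs, diagonalization gives $Z_{\pi'}-\mathbb EZ_{\pi'}=\sum_k\mu_k(g_k^2-1)$ with independent standard normal $g_k$. Its variance $v$ and its coefficients satisfy

$$v\le(1+o(1))\|\Delta\|_F^2\|U_I\|_F^2\le(2+o(1))\,mnsN,\qquad\max_k|\mu_k|\le C\|U_I\|=o(N).$$

Bernstein's inequality bounds the upper tail at $t$ by $\exp\big(-t^2/(2v+4t\max_k|\mu_k|)\big)$. With $t=(1-\varepsilon+o(1))snm$, this gives $c'=(1-\varepsilon)^2/4-o(1)$.

Fix a constant $c$ below the limit of $c'$, and put $m_*=ne^{-c\lambda}$. By Lemma A.3, the probability that (10) holds and some $\pi'$ with $m_*<m\le\eta n$ has $Z_{\pi'}\ge-\varepsilon snm$ is at most

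$$2\sum_{m\ge1}\big(2eB\,e^{-(c'-c)\lambda}\big)^m=o(1).$$

**Step D: Contraction.** If an update in Step 3 sends $\Pi''$ to $\Pi'$, then optimality gives $\Phi(\Delta,\Pi'')\ge0$. By (8), (9) and Step C, this is impossible when $m>m_*$ and $\Pi''$ has at most $2m$ errors. The successive error counts therefore satisfy $m_{t+1}\le\max(m_*,m_t/2)$.

Since $m_1\le\eta n<n$, after $\lceil\log_2n\rceil$ further updates the count is at most $m_*$. In the weak Gaussian case, taking $\varepsilon$ small allows any $c<1/4$. ∎

### A.4 Proof of Theorem 4.4

Put $\tau=s/D$. Let $u_i=x_{\pi(i)}$, and let $u_i'$ be the other candidate frame of span $i$. For $J\subseteq[n]$, define

$$S_J=\Big(\tau^{-1}\mathrm{Id}+\sum_{i\in J}u_iu_i^\top\Big)^{-1},\qquad W_J=\mathbb E[W\mid(y_i,u_i)_{i\in J}].$$

The subscript $-i$ stands for $J=[n]\setminus\{i\}$. We use two facts from Gaussian linear regression.

- Given the frames $u_j$, if $J\subseteq J'$, then the rows of $W_{J'}-W_J$ are independent $N(0,S_J-S_{J'})$ vectors.
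- Given the other pairs and $u_i,u_i'$, we can write $y_i=W_{-i}u_i+\sqrt v\,g$, where $v=1+u_i^\top S_{-i}u_i$ and $g$ is standard Gaussian.

Define $v'$ from $u_i'$ in the same way. Flipping span $i$ to its other frame changes the log posterior of the true alignment by

$$
\Lambda_i=\frac{y_i^\top W_{-i}(u_i'-u_i)}{v'}-\frac{|W_{-i}u_i'|^2-|W_{-i}u_i|^2}{2v'}+\frac{|g|^2}2\Big(1-\frac v{v'}\Big)+\frac{d_1}2\log\frac v{v'} .
$$

If $\nu_1,\dots,\nu_{d_2}$ are the eigenvalues of $\sum_{i\in J}u_iu_i^\top$, Jensen's inequality gives

$$
\mathbb E\|W_J\|_F^2=\mathbb E\,d_1\operatorname{tr}(\tau\mathrm{Id}-S_J)=\mathbb E\,d_1\tau\sum_k\frac{\tau\nu_k}{1+\tau\nu_k}\le\frac{s\tau n}{1+\tau n}=\lambda. \tag{11}
$$

**Part (a).** Reveal the positions of all the other spans. The divergence between the two hypotheses for span $i$ is

$$
\mathbb E\Big[\frac{|W_{-i}(u_i-u_i')|^2}{2v'}+\frac{d_1}2\Big(\frac v{v'}-1-\log\frac v{v'}\Big)\Big]\le\lambda+\frac{d_1}2\,\mathbb E(v-v')^2\le\lambda+2r^2 .
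$$

Here we used $v,v'\ge1$ and $S_{-i}\preceq\tau\mathrm{Id}$. By the Bretagnolle–Huber inequality, every test between two equally likely hypotheses at divergence $\kappa$ errs with probability at least $e^{-\kappa}/4$. Averaging over $i$ proves (a).

**Part (b).** Let $J$ consist of the first $n-\lceil n/\lambda\rceil$ spans. The hypotheses give $\tau d_1,\tau d_2,r\to0$ and $\lambda\le s=o(\min(d_1,d_2))$.

**Step A: Traces.** For both $J$ and $[n]$, the standard singular value bounds for Gaussian matrices give, w.h.p.,

$$\nu_k=n+o(n)+O(\sqrt{nd_2}+d_2)\ \text{ for all }k,\qquad\sum_k\nu_k\sim nd_2 .$$

Since $\tau d_2\to0$, it follows that $1+\tau\nu_k\sim1+\tau n$ uniformly in $k$. Thus $d_1\operatorname{tr}(\tau\mathrm{Id}-S)\sim\lambda$ for both $S=S_J$ and $S=S_{[n]}$. By monotonicity, w.h.p. every $i\notin J$ satisfies

$$
d_1\operatorname{tr}(\tau\mathrm{Id}-S_{-i})\sim\lambda,\qquad d_1\operatorname{tr}(S_J-S_{-i})=o(\lambda). \tag{12}
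$$

**Step B: Linearizing the posterior odds.** Fix $i\notin J$. The event (12) for this $i$ does not involve pair $i$. On this event, Gaussian concentration shows that, except with probability $Ce^{-\lambda}$,

$$\|W_{-i}\|_F^2\le2\lambda,\qquad\|W_{-i}-W_J\|_F^2=o(\lambda),\qquad\|W_{-i}\|+\|W_J\|=o(1).$$

Now apply (3) to the independent Gaussian vectors $u_i,u_i',g$. Except with a further probability $Ce^{-\lambda}$, we have $v,v'\le2$ and

$$|v-v'|\le C\tau\sqrt{\lambda d_2},\qquad\big||g|^2-d_1\big|\le C\sqrt{\lambda d_1},$$

$$\big||W_{-i}u_i'|^2-|W_{-i}u_i|^2\big|+\big|y_i^\top(W_{-i}-W_J)(u_i'-u_i)\big|=o(\lambda).$$

Expanding the logarithm to second order, the last two terms of $\Lambda_i$ sum to $O(\lambda r+\lambda r^2)=o(\lambda)$. Consequently

$$
v'\Lambda_i=y_i^\top W_J(u_i'-u_i)+o(\lambda). \tag{13}
$$

By Markov's inequality, w.h.p. (13) fails for at most $ne^{-\lambda/2}$ spans outside $J$.

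**Step C: Many flips increase the posterior.** By Step A and Gaussian concentration, w.h.p. $\|W_J\|_F^2\sim\lambda$ and $\|W\|+\|W_J\|=o(1)$. Given the pairs in $J$, the variable $\langle W_J,W-W_J\rangle$ is centered with variance at most $\tau\|W_J\|_F^2$. Hence w.h.p. $\langle W_J,W\rangle\sim\lambda$ as well.

Condition on such a $W$ and on the pairs in $J$. The remaining triples $(y_i,u_i,u_i')$ are i.i.d. Given $y_i$, the variable $y_i^\top W_J(u_i'-u_i)$ is Gaussian, with

$$\text{mean }-y_i^\top W_JW^\top(\mathrm{Id}+WW^\top)^{-1}y_i\quad\text{and variance }(2+o(1))|W_J^\top y_i|^2 .$$

By (3), with probability $1-o(1)$ over $y_i$, these are $-(1+o(1))\lambda$ and $(2+o(1))\lambda$. For fixed $\gamma>0$, the variable therefore exceeds $\gamma\lambda$ with probability at least $\exp(-(1+\gamma)^2\lambda/4-o(\lambda))$.

Choose $c_1$ with $1/4<c_1<\min\{c,\,1/2,\,1/(4-\varepsilon)\}$, and choose $\gamma$ with $(1+\gamma)^2/4<c_1$. Then $n_1=ne^{-c_1\lambda}\to\infty$. Binomial concentration and Step B show that w.h.p. at least $n_1$ spans have $\Lambda_i>0$.

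**Step D: From flips to errors.** Fix the observations and let $\mu$ be the posterior on alignments. We may assume that $\hat\pi(i)\in\{2i-1,2i\}$ for all $i$. Call an alignment *unstable* if at least $n_1$ single flips increase its posterior mass. Let $\mathcal H_k$ be the set of alignments at Hamming distance $k$ from $\hat\pi$.

If $k\le n_1/2$, an unstable member of $\mathcal H_k$ has at least $n_1/2$ heavier neighbors in $\mathcal H_{k+1}$. Each member of $\mathcal H_{k+1}$ has $k+1$ neighbors in $\mathcal H_k$. Hence

$$\mu(\mathcal H_k\cap\{\text{unstable}\})\le\frac{2(k+1)}{n_1}\,\mu(\mathcal H_{k+1}).$$

The sum over $k\le ne^{-c\lambda}$ is at most $2(ne^{-c\lambda}+1)/n_1=o(1)$. The true alignment has conditional law $\mu$ and is unstable w.h.p. It therefore lies at distance more than $ne^{-c\lambda}$ from $\hat\pi$ w.h.p. ∎

### A.5 Proof of Theorem 4.5

**Step A: An unpredictable regular alignment.** For $0\le j\le\log_2n$, let $f_j$ be the piecewise linear function that vanishes at $0$ and takes independent values, uniform on $[-1,0]$, at the positive multiples of $2^j$. The functions $f_j$ are independent. Put

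$$f=\kappa\sum_j2^{jH}f_j,\qquad\pi(i)=2i+\lfloor f(i)\rfloor .$$

Take $\kappa\in(0,1]$ to be a small constant if $H<1$, and $\kappa=1/(1+\log_2n)$ if $H=1$. Then

$$|f(i)-f(i')|\le\kappa\sum_j2^{jH}\min(1,2^{-j}|i-i'|)\le|i-i'|^H .$$

Hence $\pi$ is strictly increasing, takes values in $[2n]$, and is $(H,2)$-regular.

Let $2\le g\le i$, and choose $j$ with $2^{j+1}\le g<2^{j+2}$. The value of $f_j$ at the knot nearest to $i$ does not affect $f$ on $[0,i-g]$. It enters $f(i)$ with coefficient at least $\kappa2^{jH}/2$. So, for every integer $x$,

$$\mathbb P\big(\pi(i)=x\mid\pi(1),\dots,\pi(i-g)\big)\le8\kappa^{-1}g^{-H}.$$

This bound is trivial for $g=1$.

Let $m$ be the number of spans on which two independent copies $\pi,\pi'$ agree. Summing over the gaps between $k$ agreements gives

$$
\mathbb E\binom mk\le(8/\kappa)^k\sum_{g_1+\dots+g_k\le n}\ \prod_lg_l^{-H}\le\Big(\frac{8e}\kappa\sum_{g\le n}g^{-H}e^{-gk/n}\Big)^k. \tag{14}
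$$

The right side is at most $(C(n/k)^{1-H})^k$ if $H<1$, and at most $(C\log^2n)^k$ if $H=1$.

**Step B: The likelihood ratio.** Given $(\pi,Q)$, the likelihood ratio is $\prod_i(1+h_Q(y_i,x_{\pi(i)}))$, where $h_Q$ has mean zero in each argument separately under the null. Expand the product over sets $J$ of spans.

A term for $(\pi,Q,J)$ is orthogonal in every Hermite degree to a term for $(\pi',Q',J')$, unless $J=J'$ and $\pi(J)=\pi'(J)$. Since both maps are increasing, these equalities force $\pi=\pi'$ on $J$. Thus only the $m$ common pairs contribute to the inner product of the two likelihood ratios.

By Mehler's formula, only even degrees occur. The inner product in degree $2l$ is $\rho^{2l}$ times the trace of $Q^\top Q'$ acting on the homogeneous polynomials of degree $l$ in $m$ vectors of $\mathbb R^d$. The Haar average of this trace is the dimension of the space of $O(d)$-invariant polynomials.

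By the first fundamental theorem for $O(d)$ [24], the invariants are generated by the $m(m+1)/2\le m^2$ inner products. The dimension is therefore zero for odd $l$, and at most $\binom{m^2+k}k$ for $l=2k$. Let $\mathcal L_{\le K}$ be the projection of the averaged likelihood ratio onto polynomials of degree at most $K$. We have shown that

$$\mathbb E_0(\mathcal L_{\le K}-1)^2\le\sum_{1\le k\le K/4}r^{2k}\,\mathbb E\binom{m^2+k}k .$$

**Step C: Summation.** We have

$$\binom{m^2+k}k\le(2e)^k\Big(1+\frac{m^{2k}}{k^k}\Big),\qquad m^{2k}\le(2k)^{2k}\Big(1+\binom m{2k}\Big).$$

For $H<1$, (14) bounds the $k$-th summand by

$$\big(Cr^2k\,(n/k)^{2-2H}\big)^k=\big(Cnr^2(k/n)^{2H-1}\big)^k\le(C\Gamma)^k .$$

For $H=1$ the bound is $(C\Gamma\log^4n)^k$. In both cases the sum tends to zero, and the Cauchy–Schwarz inequality proves the theorem. ∎

**Recovery yields a test.** Suppose that $\lambda\to\infty$ in this model, and that an algorithm returns an alignment $\hat\Pi$ with $o(n)$ errors w.h.p. Apply Lemma A.1 with $M=n$ and $q=Cn$, and take a union bound over $\mathcal A$. Under the model, w.h.p. $\Phi(\hat\Pi,\hat\Pi)=(1+o(1))sn^2$. Under the null, the same argument with zero cross-covariance gives, w.h.p.,

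$$\max_{P\in\mathcal A}|\Phi(P,P)|\le Cn\sqrt{n(D+n)}=o(sn^2).$$

Comparing $\Phi(\hat\Pi,\hat\Pi)$ with $sn^2/2$ is therefore a consistent test.
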